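\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\rc}{\mathrm{rc}}

\begin{document}

\title{On the gap between the minimax-converse and the best code over Gaussian channels with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{The minimax-converse bounds the size of every code, and random coding typically comes within a constant factor of it. We locate the best code inside this gap for channels with additive white Gaussian noise, a finite signal alphabet and finite memory, such as intersymbol interference channels. Fix an average error probability $\epsilon<1/2$. We prove that the largest code of length $n$ has $e^{-\gamma}$ times the size allowed by the minimax-converse, where $\gamma$ is Euler's constant, and that random coding attains this size. Both statements hold up to an error in the log-size whose average over any fixed compact interval of positive signal-to-noise ratios is $O(n^{-1/31})$. In particular, at almost every signal-to-noise ratio both are asymptotically exact along a set of blocklengths of density one. The proof needs no symmetry of the channel and no formula for its capacity or dispersion.}

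\section{Introduction}

Two bounds frame the channel coding problem at finite blocklength. One is random coding, with independent codewords drawn from a prior $Q_X$. The other is the \textbf{minimax-converse} of \cite{PPV}: the average error probability of a code with $e^r$ codewords satisfies
\begin{equation}\label{eq:mc}
\epsilon\ \ge\ \min_{Q_X}\sup_{Q_Y}\ \beta_{1-e^{-r}}\left(Q_X\times Q_Y,\ Q_XW_{Y|X}\right).
\end{equation}
Here $\beta_\alpha(P,P')$ is the least $P'$-probability of a randomized test whose $P$-probability is at least $\alpha$. Saddle points of the minimax-converse were established in \cite{Pol,EF15}, and its linear programming form in \cite{Mat}. Elkayam and Feder \cite{EF15} developed an algorithm for \eqref{eq:mc} and proposed using the optimal prior for random coding.

The two bounds are known to be close. For every finite channel, the corresponding success probabilities are within a factor $1-1/e$ \cite{BF}. For regular discrete memoryless channels, Moulin \cite{Mou} bracketed the optimal log-size within a few nats. For the memoryless Gaussian channel with a power constraint, the bracket was recently narrowed to Euler's constant $\gamma=0.5772\ldots$ \cite{Nar}. A rate gap of about one nat, for a fixed prior with a log-concave error spectrum, appears in \cite{EF26}. None of these results says where in the bracket the best code lies. Thus, even after \eqref{eq:mc} has been calculated, one does not know whether a carefully designed code can reach it.

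We answer this question for Gaussian noise with a finite signal alphabet and finite memory, at error probability $\epsilon<1/2$. Let $M^*$, $M_\rc$ and $M_\mc$ be the largest sizes allowed by the best code, by random coding and by \eqref{eq:mc}, respectively. Theorem \ref{thm:main} shows that
\begin{equation}\label{eq:informal}
\log M^*=\log M_\mc-\gamma+o(1)=\log M_\rc+o(1),
\end{equation}
where the $o(1)$ terms tend to zero in mean over the signal-to-noise ratio (SNR). So the gap is entirely due to the converse, and a universal correction of $0.83$ bit removes it. The class includes channels with intersymbol interference (ISI), whose capacity has no known closed form. Accordingly, we compare the three sizes directly and do not expand any of them.

We do not prove \eqref{eq:informal} at every individual SNR, for $\epsilon\ge1/2$, or for quantized outputs.

The proof uses the pairwise error probability formalism of \cite{EF26}, Ehrhard's inequality \cite{Ehr}, and the relations between information and estimation in \cite{GSV,Ver}. Gaussian isoperimetry was applied to decoding regions in \cite{TZ}. Turning a local inequality into an equality by integrating over the noise level is an idea familiar from area theorems \cite{MMU}.

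The material is arranged as follows:
\begin{itemize}
\item Section \ref{sec:defs} defines the channel, rewrites the bounds in terms of one random variable, and states the theorem.
\item Section \ref{sec:high} describes, at a high level, how rate is exchanged for SNR. Section \ref{sec:details} carries out the exchange for an arbitrary code and for an arbitrary prior.
\item Section \ref{sec:avg} shows that on average the exchange has no slack, which proves the theorem.
\end{itemize}
The appendices contain two estimates that rely on the finite memory.

\section{The channel and the minimax-converse}\label{sec:defs}

\subsection{General definitions}

Let $\cA$ be a finite subset of the unit ball of $\R^d$ with at least two elements. The admissible signals form sets $\cX_n\subseteq\cA^n$, with $\cX_1=\cA$, such that:
\begin{itemize}
\item[(M1)] Every block of consecutive letters of an admissible word is admissible.
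\item[(M2)] For some fixed $L\ge0$, any two admissible words can be joined through $L$ intermediate letters into an admissible word.
\end{itemize}
The main example is $x_i=f(b_{i-L},\dots,b_i)$, with data symbols $b_i$ from a finite set and any non-constant $f$. This covers linear and nonlinear ISI with real, complex or vector signals. Label sequences of paths in a primitive graph, as in run-length constraints, also qualify. So does any memoryless constellation.

At SNR $t>0$ the output is $Y=x+N/\sqrt t$, with $N$ standard normal in $\R^{dn}$. Its density is $W^t_x$, or simply $W_x$. Let $C_n(t)$ be the maximal mutual information over priors on $\cX_n$, and let $C(t)=\lim C_n(t)/n$. Logarithms are natural.

\subsection{The minimax-converse}

Let $X\sim Q$ be sent, and let $\Theta$ be an independent uniform variable on $[0,1]$. The dithered pairwise error probability of \cite{EF26} is
\[
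q=Q\{x':|Y-x'|<|Y-X|\}+\Theta\,Q\{x':|Y-x'|=|Y-X|\}.
\]
As a function of $(X,Y,\Theta)$, it does not depend on $t$. If $Y$ is replaced by a fixed $y$, then $q$ is uniform on $[0,1]$, and $W_X(y)=w_y(q)$ for a non-increasing function $w_y$. Hence, for every function $z\ge0$ and every $s\in[0,1]$,
\begin{equation}\label{eq:change}
\E\left[\frac{z(Y)}{W_X(Y)}\,;\ q\le s\right]=s\int z .
\end{equation}

Put $S_t(Q,r)=\Pr\{q\le e^{-r}\}$. We use the following identities \cite[Theorems 5, 8 and 11]{EF26}:
\begin{itemize}
\item The right-hand side of \eqref{eq:mc} equals $1-\max_QS_t(Q,r)$.
\item A random code with $k+1$ independent words from $Q$ has mean success probability $\E(1-q)^k$.
\item A code with $M$ words and empirical distribution $Q$ has success probability $S_t(Q,\log M)$.
\end{itemize}
All three are non-decreasing in $t$, since $q$ can only decrease as $Y$ moves toward $X$. From \eqref{eq:change} we also get
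\begin{equation}\label{eq:dual}
S_t(Q,r)\le\E\left(1-\frac{z(Y)}{W_X(Y)}\right)_++e^{-r}\int z .
\end{equation}
This is the bound given by the convex--concave functional of \cite{EF15}.

\begin{definition}
Fix $\epsilon$. Then $M^*(n,t)$ is the largest size of a code in $\cX_n$ with average error probability at most $\epsilon$. Next, $M_\rc(n,t)$ is the largest $k+1$ with $\max_Q\E(1-q)^k\ge1-\epsilon$. Finally, $M_\mc(n,t)$ is the largest real $e^r$ with $\max_QS_t(Q,r)\ge1-\epsilon$.
\end{definition}
Clearly $M_\rc\le M^*\le M_\mc$.

\begin{theorem}\label{thm:main}
Assume (M1) and (M2). Fix $0<\epsilon<1/2$ and $0<t_1<t_2<\infty$. Then
\begin{align}
\int_{t_1}^{t_2}\big|\log M_\mc(n,t)-\gamma-\log M^*(n,t)\big|\,dt&=O(n^{-1/31}),\label{eq:main1}\\
\int_{t_1}^{t_2}\big(\log M^*(n,t)-\log M_\rc(n,t)\big)\,dt&=O(n^{-1/31}).\label{eq:main2}
\end{align}
\end{theorem}

\begin{corollary}
Under the same assumptions, for almost every $t>0$ there is a set of blocklengths of density one along which $M^*/M_\mc\to e^{-\gamma}$ and $M_\rc/M^*\to1$.
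\end{corollary}
\begin{proof}
Let $e_n(t)$ be the sum of the two integrands. Then $\sum_nn^{-1+1/40}e_n(t)$ is locally integrable, hence finite for almost every $t$. For such $t$, the sum of $1/n$ over $\{n:e_n(t)>n^{-1/40}\}$ converges. So this set has density zero.
\end{proof}

\section{Exchanging rate for SNR - High level description}\label{sec:high}

There are two ways to make a code more reliable: delete codewords at random, or raise the SNR. We show that deleting one nat of rate gains, asymptotically, at least as much as adding one nat of capacity.

\subsection{Thinning a code}
Let $\ell$ be the log-likelihood of the best competitor minus that of the sent word. The gain per nat from random deletion is the probability that the sent word is ranked second. By symmetry this equals $\E[e^\ell;\ell\le0]$, so it is governed by the density of $\ell$ just \emph{below} zero.

On the other hand, extra SNR worth $T$ nats can essentially repair only errors with $\ell\le T$. Its gain is therefore governed by the density of $\ell$ \emph{above} zero. Since $\ell$ is a convex function of the noise, Ehrhard's inequality makes the first density at least as large as the second. After enough thinning, the code behaves like a random code drawn from its own empirical distribution.

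\subsection{Sampling a prior}
A similar argument starts from a prior that is feasible for \eqref{eq:mc} and ends with a random code. It loses $\gamma$ nats, because $1+\frac12+\dots+\frac1k=\log k+\gamma+o(1)$.

\subsection{Averaging}
Both steps lower the rate and the SNR together. Slack in them accumulates as the SNR decreases. But all three log-sizes stay within $O(\sqrt n)$ of $nC(t)$, so the slack must be small at most SNRs.

\section{Exchanging rate for SNR - Details}\label{sec:details}

\subsection{Notation}

Constants may depend on the channel, $\epsilon$, $t_1$ and $t_2$. All estimates are for large $n$, and are uniform over $t\in[t_1/5,5t_2]$ and over all priors and codes. The symbol $\nu$ denotes a quantity that is $O(n^{-A})$ for every $A$; it may change from line to line. We write $h_k=\sum_{j\le k}1/j$ and set
\begin{gather*}
\kappa=\tfrac14(\tfrac12-\epsilon),\qquad \omega=n^{-3/8},\qquad \tau=n^{-3/4},\qquad \eta=n^{-1/9},\\
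U=n^{1/15},\qquad V=n^{1/30},\qquad K=\log^2n,\qquad \delta=n^{-1/31}.
\end{gather*}
Note that $\eta U$, $KV/U$ and $K^2/V$ are all $o(\delta)$. The SNR is measured in nats of smoothed capacity:
\[
\Psi(t)=\frac n\omega\int_t^{t+\omega}C(s)\,ds,\qquad
\Gamma=\Psi'(t)=n\,\frac{C(t+\omega)-C(t)}{\omega},\qquad T=(1+3\eta)\tau\Gamma .
\]

\begin{lemma}\label{lem:cap}
(i) $nC\le C_n\le(n+L)C$. (ii) There is $c>0$ such that $c(t'-t)\le C(t')-C(t)\le(t'-t)/2$ for $t<t'$ in the range. (iii) Each of $\log M_\rc$, $\log M^*$ and $\log M_\mc$ equals $nC(t)+O(\sqrt n)$.
\end{lemma}
In particular, $\Gamma\asymp n$, $T\asymp n^{1/4}$ and $U/T=O(\eta)$.

\begin{lemma}\label{lem:est}
There are an estimator $\hat x$ with $|\hat x(y)|\le\sqrt n$ and a set $\cE\subseteq\cX_n$ such that:
\begin{itemize}
\item[(i)] If $x\in\cE$ is sent, then $\Pr\{\frac12|x-\hat x(Y)|^2>(1+\eta)\Gamma\}=\nu$.
\item[(ii)] For every prior and every $r\ge nC(t)-\sqrt n\log n$, we have $\Pr\{X\notin\cE,\ q\le e^{-r}\}=\nu$.
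\end{itemize}
\end{lemma}
These two lemmas are proved in Appendices \ref{app:cap} and \ref{app:est}.

We use two facts about a function $F$ of a standard normal vector. Let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item If $F$ is convex, then $v\mapsto\Phi^{-1}(\Pr\{F\le v\})$ is concave \cite{Ehr}.
\item If $F$ is $\lambda$-Lipschitz, the same function increases by at least $u/\lambda$ over any interval of length $u$ \cite{Bor}. Also $\Pr\{|F-\E F|>u\}\le2e^{-u^2/2\lambda^2}$.
\end{itemize}
Finally, the score $\partial_t\log W^t_x(Y)$ has mean zero, variance $dn/2t^2$, and $t$-derivative $-dn/2t^2$. Hence for any $\phi$ with $|\phi|\le1$,
\begin{equation}\label{eq:smooth}
|\partial_t\E\phi(q)|=O\big(\sqrt{n\,\E|\phi(q)|}\big),\qquad |\partial_t^2\E\phi(q)|=O(n).
\end{equation}

\subsection{Phase I: Removing the unreliable words}

Call $(Q,r)$ \textbf{feasible} at $t$ if $S_t(Q,r)\ge1-\epsilon$ and $r\ge nC(t)-\sqrt n\log n$. Fix such a pair. Keep the words $x\in\cE$ for which $\Pr\{q\le e^{-r}\mid X=x\}\ge\frac12+2\kappa$. Let $p$ be their total mass, let $Q_0$ be $Q$ conditioned on them, and let $r_0=r+\log p$.

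\emph{For the rest of this section, $X\sim Q_0$ and $q$ is computed with $Q_0$.} For a kept word, the new $q$ is at most $1/p$ times the old one. Hence
\begin{equation}\label{eq:reg}
\Pr\{q\le e^{-r_0}\mid X=x\}\ge\tfrac12+2\kappa\qquad\text{whenever } Q_0(x)>0 .
\end{equation}
Since $q\ge\Theta Q_0(X)$, this forces $Q_0(x)<2e^{-r_0}$. So if $(Q,r)$ describes a code, then $(Q_0,r_0)$ describes a code without repeated words.

Put $S_0=S_t(Q_0,r_0)$, and let $S_0'$ be its derivative in $t$. Define
\[
\sigma=\max\left\{\frac{S_0'}{\Gamma},\ \frac{\epsilon}{10\sqrt{tn}}\right\}.
\]
This bounds the value of one nat of capacity, in units of success probability. By \eqref{eq:smooth}, $\sigma\asymp n^{-1/2}$.

By Lemma \ref{lem:est}(ii), the removed words contributed at most $(\frac12+2\kappa)(1-p)+\nu$ to $S_t(Q,r)$. As $1-\epsilon=\frac12+4\kappa$, we get $pS_0\ge p(1-\epsilon)+2\kappa(1-p)-\nu$. Thus $p\ge\kappa$ and $r-r_0=O(1)$. Using $(1-p)/p\ge\log(1/p)$ and $\sigma\le2\kappa$,
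\begin{equation}\label{eq:trim}
S_0\ge1-\epsilon+\sigma(r-r_0)-\nu .
\end{equation}

\subsection{Phase II: The distribution of a convex margin}

\begin{definition}
A \textbf{margin} is a random function $\ell:\R^{dn}\to\R$, drawn jointly with $X$ and independently of $(N,\Theta)$, such that:
\begin{itemize}
\item[(a)] $\ell$ is convex and $2t\sqrt n$-Lipschitz.
\item[(b)] $\Pr\{q\le e^{-r_0},\ \ell(Y)>0\}=\nu$.
\item[(c)] $\ell\le\log(z/W_X)$ for a possibly random function $z$, independent of $(X,N,\Theta)$, with $\int z\le e^{r_0}$.
\end{itemize}
Its distribution function is $H(v)=\Pr\{\ell(Y)\le v\}$.
\end{definition}

\begin{lemma}\label{lem:margin}
Every margin has the following properties.
\begin{itemize}
\item[(i)] If $v'<v<v''$, $v\ge0$ and $\theta=\frac{v-v'}{v''-v'}\le\kappa$, then $H(v)\ge(1-\theta)H(v')+\theta H(v'')-\nu$.
\item[(ii)] If $S_0\le1-\epsilon/2$, then $H(T)\ge S_0+(1-O(\eta))\sigma T$.
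\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde H$ be the distribution function of $\ell(Y)$ conditional on $(X,\ell)$. By \eqref{eq:reg}, (b) and Markov's inequality, $\tilde H(0)\ge\frac12+\kappa$ outside an event of probability $\nu$. We work outside this event.

(i) If $\tilde H(v')\ge\frac12$, the inequality for $\tilde H$ follows from the concavity of $\Phi^{-1}\circ\tilde H$ and the concavity of $\Phi$ on $[0,\infty)$. Otherwise $(1-\theta)\tilde H(v')+\theta\tilde H(v'')\le\frac12+\frac\theta2\le\tilde H(v)$. Now average.

(ii) We treat the two terms in the definition of $\sigma$ in turn. As a function of $N$, the margin is $2\sqrt{tn}$-Lipschitz. The normal hazard rate exceeds $\frac12$ on $[0,\infty)$. Hence
\[
1-\tilde H(T)\le(1-\tilde H(0))\,e^{-T/(4\sqrt{tn})}.
\]
Since $H(0)\ge S_0-\nu$ and $1-S_0\ge\epsilon/2$, averaging gives $H(T)\ge S_0+\epsilon T/(10\sqrt{tn})$.

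For the other term, let $Y'=X+N'/\sqrt\tau$ be a second, independent observation. Then $(tY+\tau Y')/(t+\tau)$ is an output at SNR $t+\tau$. Let $\tilde q$ be its pairwise error probability. We have
\[
\log\frac{W^\tau_X(Y')}{W^\tau_{\hat x(Y)}(Y')}=\frac\tau2|X-\hat x(Y)|^2+\sqrt\tau\,\langle X-\hat x(Y),N'\rangle .
\]
Given $(X,Y)$, the last term is normal with standard deviation at most $2n^{1/8}$, whereas $\eta\tau\Gamma\asymp n^{5/36}$. By Lemma \ref{lem:est}(i), the whole expression is therefore at most $T-\eta\tau\Gamma$, except with probability $\nu$.

If this bound holds and $\ell(Y)>T$, then (c) gives
\[
W_X(Y)\,W^\tau_X(Y')\le e^{-\eta\tau\Gamma}\,z(Y)\,W^\tau_{\hat x(Y)}(Y').
\]
As a function of $(Y,Y')$, the right-hand side has integral at most $e^{r_0-\eta\tau\Gamma}$. For fixed outputs, $\tilde q$ is uniform. So, as in \eqref{eq:change}, this inequality and $\tilde q\le e^{-r_0}$ hold together with probability at most $e^{-\eta\tau\Gamma}=\nu$. Consequently, by \eqref{eq:smooth},
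\[
H(T)\ge S_{t+\tau}(Q_0,r_0)-\nu\ge S_0+\tau S_0'-O(n\tau^2).
\]
Finally, $\tau S_0'=(S_0'/\Gamma)\,T/(1+3\eta)$ and $n\tau^2=O(\eta\sigma T)$.
\end{proof}

\subsection{Phase III: The gain from deleting one word}

Let $X=X_0,X_1,\dots,X_k$ be an exchangeable list of one of two kinds:
\begin{itemize}
\item a sample without replacement from the code $(Q_0,r_0)$, when this pair is a code;
\item an independent sample from $Q_0$, with $k\le e^{r_0-K}$.
\end{itemize}
Rank the words by likelihood, breaking ties at random. Let $g_k$ be the probability that $X_0$ is ranked first. Define
\[
a_k=k(g_{k-1}-g_k),\qquad \ell=\log\max_{1\le j\le k}\frac{W_{X_j}}{W_{X_0}} .
\]

This $\ell$ is a margin. It is a maximum of affine functions with gradients $t(X_j-X_0)$, which gives (a). For a code, (b) is immediate, and (c) holds with $z$ the largest likelihood over the whole code. For an independent sample, the probability in (b) is at most $ke^{-r_0}=\nu$, and (c) holds with $z=\max_{j\ge1}W_{X_j}$.

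Distinct words tie with probability zero, and $X_0$ is repeated in the list with probability $\nu$. So $|H(0)-g_k|=\nu$.

\begin{lemma}\label{lem:gain}
For $K\le w\le T$,
\begin{equation}\label{eq:upperH}
H(w)\le g_k+a_kw+\nu .
\end{equation}
Moreover, there is $\sigma_-=(1-O(\eta))\sigma$, with $\sigma_-\le\sigma$ and not depending on $k$, such that $a_k\ge\sigma_-$ whenever $S_0\le1-\epsilon/2$ and $g_k\le S_0+3\sigma U$.
\end{lemma}

\begin{proof}
The difference $g_{k-1}-g_k$ is the probability that $X_k$ alone is ranked above $X_0$. So $a_k$ is the probability that $X_0$ is ranked second. Let $W_{(2)}(y)$ be the second largest likelihood in the list. Using exchangeability twice,
\[
a_k=\frac1{k+1}\,\E\int W_{(2)}(y)\,dy=\E\big[e^{\ell(Y)};\ X_0\text{ is ranked first}\big].
\]
Therefore
\[
a_k\ge\int_0^\infty\big(H(0)-H(-s)\big)e^{-s}\,ds-\nu .
\]
For $0<s\le\kappa w$, apply Lemma \ref{lem:margin}(i) at the points $-s<0<w$. It gives
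\[
H(0)-H(-s)\ge\frac sw\big(H(w)-H(0)\big)-\nu .
\]
Since $\int_0^{\kappa w}se^{-s}ds=1-\nu$, we obtain \eqref{eq:upperH}. For the last claim, take $w=T$ and use Lemma \ref{lem:margin}(ii) and $U/T=O(\eta)$.
\end{proof}

\subsection{Phase IV: From a code to a random code}

\begin{proposition}\label{prop:code}
Let the feasible pair $(Q,r)$ be a code, and let $k=\lceil e^{r-U}\rceil$. Then
\[
\E(1-q)^k\ge1-\epsilon+\sigma(U-\delta).
\]
\end{proposition}

\begin{proof}
We have $\E(1-q)^k\ge S_0-\nu$, so the claim is clear if $S_0>1-\epsilon/2$. Otherwise let $M_0=e^{r_0}$ and sample without replacement. Then $g_{M_0-1}=S_0$, and $g_j$ is non-increasing in $j$. Summing $g_{j-1}-g_j=a_j/j$ and using Lemma \ref{lem:gain},
\[
g_k\ge S_0+\min\big\{3\sigma U,\ \sigma_-(h_{M_0-1}-h_k)\big\}.
\]
Here $h_{M_0-1}-h_k=U-(r-r_0)+\nu$. By \eqref{eq:trim}, $g_k\ge1-\epsilon+\sigma U-O(\eta U\sigma)$.

Suppose exactly $i$ codewords are closer to $Y$ than $X$ is. Then the sample avoids them with probability at most $(1-i/M_0)^k$, while $q\le(i+1)/M_0$. Hence $\E(1-q)^k\ge g_k-k/M_0=g_k-\nu$.
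\end{proof}

\subsection{Phase V: From a prior to a random code}

\begin{proposition}\label{prop:prior}
Let $(Q,r)$ be any feasible pair, and let $k_1=\lceil e^{r-\gamma-U}\rceil$. Then
\[
\E(1-q)^{k_1}\ge1-\epsilon+\sigma(U-\delta).
\]
\end{proposition}

\begin{proof}
As before, we may assume $S_0\le1-\epsilon/2$. We use independent samples, so that $g_k=\E(1-q)^k$. Since $h_{k_1}=r-U+\nu$, by \eqref{eq:trim} it is enough to prove
\begin{equation}\label{eq:goal}
g_{k_1}\ge S_0+\sigma(r_0-h_{k_1})-o(\delta\sigma).
\end{equation}
We may thus assume $g_{k_1}<S_0+\sigma(r_0-h_{k_1})$.

\emph{Step 1: choosing the sample size.} Let $k_0=\lfloor e^{r_0-K}\rfloor$, so that $g_{k_0}\ge S_0-\nu$. By Lemma \ref{lem:gain}, $a_j\ge\sigma_-$ for $k_1\le j\le k_0$. Moreover,
\[
\sum_{k_1<j\le k_0}\frac{a_j-\sigma_-}{j}=g_{k_1}-g_{k_0}-\sigma_-(h_{k_0}-h_{k_1})=O(K\sigma).
\]
All terms of this sum are non-negative. So we can fix $k\in[k_1e^{U/2},k_0]$ such that, with $k'=\lceil ke^{-K}\rceil$,
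\begin{equation}\label{eq:choice}
a_k\le\sigma+O(K\sigma/U),\qquad g_{k'}-g_k=O(K\sigma).
\end{equation}
Let $\ell$ and $H$ be the margin of this sample and its distribution function.

\emph{Step 2: a deterministic reference.} Define
\[
\zeta(y)=\exp\E\Big[\log\max_{1\le j\le k}W_{X_j}(y)\Big].
\]
The maximum has the law of $w_y(B)$, where $B$ is the least of $k$ independent uniform variables. Since $\E\log B=-h_k$, Jensen's inequality gives $\zeta(y)\le e^{h_k}\,\E[Bw_y(B)]$. Integrating over $y$,
\begin{equation}\label{eq:cost}
\int\zeta\le e^{h_k}\,\E\big[kq(1-q)^{k-1}\big]=e^{h_k}a_k .
\end{equation}

Let $\bar\ell=\log(\zeta/W_X)$, which is the average of $\ell$ over $X_1,\dots,X_k$. We claim that $\bar\ell-1/n$ is a margin. Property (a) survives averaging. Property (c) holds because $\int\zeta\le k$. For (b), note that
\begin{equation}\label{eq:ellbound}
|\ell(Y)|\le2tn+2\sqrt{tn}\,|N| .
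\end{equation}
When $q\le e^{-r_0}$, the conditional probability of $\ell(Y)>0$ given $(X,Y,\Theta)$ is at most $e^{-K}$. So on this event $\bar\ell(Y)\le1/n$ unless $|N|>n$, which proves (b). Let $\bar H$ be the distribution function of this margin.

\emph{Step 3: comparing $\bar H$ with $H$.} In this step $\ell$ and $\bar\ell$ are evaluated at $Y$. We have
\[
\int_0^VH=\E(V-\ell)_+-\E(-\ell)_+ .
\]
Also $\E(V-\bar\ell)_+\le\E(V-\ell)_+$ by Jensen's inequality. Hence
\[
\int_0^V\bar H\le\int_0^VH+\Delta+\frac1n,\qquad \Delta=\E(-\ell)_+-\E(-\bar\ell)_+ .
\]
Every integrable $Z$ satisfies $\E(-Z)_+-(-\E Z)_+=\min\{\E Z_+,\E(-Z)_+\}$. Applying this conditionally on $(X,Y)$ gives
\[
\Delta\le\E\big[(-\ell)_+;\,q>K/k\big]+\E\big[\ell;\,\ell>K,\ q\le K/k\big]+K\Pr\{\ell>0,\ q\le K/k\}.
\]
We bound the three terms separately.
\begin{itemize}
\item The event $\{\ell<0,\ q>K/k\}$ has probability at most $e^{-K}$.
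\item Apply \eqref{eq:change} with $z=\max_{j\ge1}W_{X_j}$. The event $\{\ell>K,\ q\le K/k\}$ has probability at most $Ke^{-K}$.
\item If $q\le K/k$, then $(1-q)^{k'}\ge1-\nu$. So $\Pr\{\ell>0,\ q\le K/k\}\le g_{k'}-g_k+\nu$.
\end{itemize}
By \eqref{eq:ellbound} and the Cauchy--Schwarz inequality, the first two terms are $\nu$. Thus \eqref{eq:choice} gives $\Delta=O(K^2\sigma)$.

Now use \eqref{eq:upperH} on $[K,V]$, the bound $H\le H(K)$ on $[0,K]$, and \eqref{eq:choice}. We obtain
\begin{equation}\label{eq:A}
\frac1V\int_0^V\bar H\ \le\ A,\qquad\text{where } A=g_k+\frac{\sigma V}2+o(\delta\sigma).
\end{equation}

\emph{Step 4: extrapolating $\bar H$.} Let $-3U\le v'<0$. Apply Lemma \ref{lem:margin}(i) at $v'<v<T$, and average over $v\in[0,V]$. With \eqref{eq:A} this gives
\[
\bar H(v')\le A-\frac{V/2-v'}{T-V/2}\,\big(\bar H(T)-A\big)+\nu .
\]
Since $A\le S_0+O(\sigma U)$, Lemma \ref{lem:margin}(ii) gives $\bar H(T)-A\ge(1-O(\eta))\sigma T$. Therefore
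\begin{equation}\label{eq:line}
\bar H(v')\le g_k+\sigma v'+o(\delta\sigma)\qquad(-3U\le v'<0).
\end{equation}

\emph{Step 5: the dual bound.} Put $u=r_0-h_k$, which lies in $(0,2U)$. Apply \eqref{eq:dual} to $(Q_0,r_0)$ with $z=e^{u-1/n}\zeta$. By \eqref{eq:cost}, \eqref{eq:line} and \eqref{eq:choice},
\[
S_0\le\int_0^\infty\bar H(-u-s)e^{-s}\,ds+a_k\le g_k-\sigma(u+1)+\sigma+o(\delta\sigma).
\]
The range $s>U$ contributes only $\nu$ to the integral. So $g_k\ge S_0+\sigma(r_0-h_k)-o(\delta\sigma)$. Adding $g_{k_1}-g_k\ge\sigma_-(h_k-h_{k_1})$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Phase VI: Lowering the SNR}

\begin{lemma}\label{lem:snr}
Let $\phi:[0,1]\to[0,1]$ satisfy $\phi\ge1-\nu$ on $[0,e^{-r_0}]$. Suppose that $\E\phi(q)\ge1-\epsilon+\sigma\lambda$ at SNR $t$, where $\delta\le\lambda\le3U$. Then $\E\phi(q)\ge1-\epsilon$ at the SNR $t'$ defined by $\Psi(t')=\Psi(t)-\lambda+\delta$.
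\end{lemma}

\begin{proof}
Let $\rho=t-t'=O(U/n)$. Since $\Psi'$ is $(n/\omega)$-Lipschitz, $\rho\Gamma\le(1+\eta)(\lambda-\delta)$. Let $G=\E\phi(q)-1+\epsilon\ge\sigma\lambda$, computed at SNR $t$.

By \eqref{eq:trim}, $\E|\phi(q)-\mathbf 1\{q\le e^{-r_0}\}|\le G+\nu\le2G$. So \eqref{eq:smooth} gives $\partial_t\E\phi(q)\le\sigma\Gamma+O(\sqrt{nG})$. Passing to $t'$ therefore loses at most
\[
\rho\sigma\Gamma+O(\rho\sqrt{nG})+O(n\rho^2)\le(1+\eta)\sigma(\lambda-\delta)+\eta G+O\Big(\frac{U^2}{n\eta}\Big).
\]
This is less than $G$, because $\eta U=o(\delta)$ and $U^2/(n\eta)=o(\delta\sigma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:avg}

For $\#\in\{*,\rc,\mc\}$, write $M_\#$ for the corresponding size. Let $t_\#(r)$ be the least SNR at which $M_\#\ge e^r$. It is attained, by continuity and compactness. Define
\[
f_\#(r)=\Psi(t_\#(r))-r,\qquad J=[\,nC(t_1/2),\ nC(2t_2)\,].
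\]
All integrals in $r$ are over $J$, whose length is $O(n)$.

By Lemma \ref{lem:cap}, for $r$ within $O(U)$ of $J$, the thresholds lie in $[t_1/4,4t_2]$ and $nC(t_\#(r))=r+O(\sqrt n)$. So a code or prior attaining a threshold gives a feasible pair. Also $f_\#=O(n\omega)=O(n^{5/8})$. Hence shifting an argument by $O(U)$ changes any integral below by $O(Un^{5/8})=O(\delta n)$.

\subsection{Random coding is optimal}

Apply Proposition \ref{prop:code} to a code with $\lceil e^r\rceil$ words at SNR $t_*(r)$. Then apply Lemma \ref{lem:snr} with $\lambda=U-\delta$. The result is
\[
e(r):=f_*(r)+2\delta-f_\rc(r-U)\ge0 .
\]
We also have $f_\rc-f_*\ge0$. The integrals of these two non-negative functions add up to $2\delta|J|+O(\delta n)$. Therefore
\begin{equation}\label{eq:L1}
\int e=O(\delta n),\qquad\int(f_\rc-f_*)=O(\delta n),\qquad\int|f_*(r)-f_*(r-U)|\,dr=O(\delta n),
\end{equation}
where the third estimate follows from the first two.

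\subsection{The gap is at most $\gamma$}

Define
\[
D(r)=\Psi(t_\mc(r+\gamma))-\Psi(t_*(r))=f_\mc(r+\gamma)+\gamma-f_*(r).
\]
Apply Proposition \ref{prop:prior} and Lemma \ref{lem:snr} to a prior attaining $t_\mc(r+\gamma)$. They give
\begin{equation}\label{eq:priorshift}
f_\rc(r-U)\le f_\mc(r+\gamma)+\gamma+2\delta .
\end{equation}
That is, $D\ge-e$. Hence
\begin{equation}\label{eq:Dminus}
\int(-D)_+=O(\delta n).
\end{equation}

\subsection{The gap is at least $\gamma$}

Take again a code with $\lceil e^r\rceil$ words at $t=t_*(r)$, with its $Q_0$ and $\sigma$. Let $\xi$ be an independent exponential variable of mean one. For $k\ge e^{r-U}$,
\[
\E(1-q)^k\le\E e^{-kq}\le\Pr\{q\le\xi e^{U-r}\}.
\]
Let $\Lambda$ be $U+\log\xi$, clipped to the interval $[U/2,\,2U-\gamma]$. Clipping occurs with probability $\nu$, and $\E\Lambda=U-\gamma+\nu$. For $v$ in this interval, put
\[
\lambda(v)=\frac{S_t(Q_0,r-v)-(1-\epsilon)}{\sigma}.
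\]
This function is non-decreasing. By Proposition \ref{prop:code}, $\E\lambda(\Lambda)\ge U-2\delta$. Moreover,
\begin{equation}\label{eq:mcshift}
f_\mc(r-v)\le f_*(r)+v-\min\{\lambda(v),3U\}+\delta .
\end{equation}
For $\lambda(v)\ge\delta$, this is Lemma \ref{lem:snr} with $\phi=\mathbf 1\{q\le e^{v-r}\}$. Otherwise it follows from $t_\mc(r-v)\le t_*(r)$.

If $\lambda(2U-\gamma)\le3U$, averaging \eqref{eq:mcshift} over $v=\Lambda$ gives
\begin{equation}\label{eq:good}
\E f_\mc(r-\Lambda)\le f_*(r)-\gamma+4\delta .
\end{equation}
If not, then \eqref{eq:mcshift} at $v=2U-\gamma$ gives
\[
D(r-2U)+f_*(r-2U)-f_*(r)\le-U+\delta .
\]
By \eqref{eq:L1} and \eqref{eq:Dminus}, this last inequality holds only on a set of $r$ of measure $O(\delta n/U)$. On that set we use the bound $\E f_\mc(r-\Lambda)\le f_*(r)+2U$, which always holds.

The law of $\Lambda$ does not depend on $r$. Integrating over $J$, we get $\int f_\mc\le\int f_*-\gamma|J|+O(\delta n)$. Equivalently, $\int D\le O(\delta n)$. Together with \eqref{eq:Dminus},
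\begin{equation}\label{eq:Dabs}
\int|D|=O(\delta n).
\end{equation}

\subsection{Returning to the SNR}

Fix $t\in[t_1,t_2]$. The integrand of \eqref{eq:main1} is the length of the set of $r$ for which exactly one of $t_\mc(r+\gamma)\le t$ and $t_*(r)\le t$ holds. By Lemma \ref{lem:cap}, this set lies in $J$. Fubini's theorem gives
\[
\int_{t_1}^{t_2}\big|\log M_\mc-\gamma-\log M^*\big|\,\Psi'(t)\,dt\le\int|D| .
\]
Since $\Psi'\ge cn$, \eqref{eq:Dabs} proves \eqref{eq:main1}. In the same way, the second estimate in \eqref{eq:L1} proves \eqref{eq:main2}. \hfill$\square$

\begin{remark}
The proof also identifies a prior that is optimal in this averaged sense. Solve \eqref{eq:mc} at a rate larger by $U+\gamma$ nats, at the least SNR where that rate is feasible. Remove the words rejected in Phase I, and draw the code from what remains. By \eqref{eq:priorshift}, \eqref{eq:Dabs} and \eqref{eq:L1}, the SNR this random code needs exceeds that of the best code by $O(\delta)$ nats of capacity, on average over the rate.
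\end{remark}

\section{Summary}

For Gaussian channels with a finite signal alphabet and finite memory, and for $\epsilon<1/2$, the minimax-converse exceeds the optimal log-size by Euler's constant, and random coding is optimal. Both statements hold up to an error that vanishes in mean over the SNR. Calculating the saddle point therefore determines the optimal code size up to a factor $1+o(1)$ at most SNRs, even when the capacity has no formula. Two questions are left open here: whether exceptional SNRs actually occur, and what replaces the convexity of the margin when the output is discrete.

\appendices

\section{Proof of Lemma \ref{lem:cap}}\label{app:cap}

We use the optimality conditions for capacity. If $P$ achieves $C_m(t)$ and has output density $R$, then $D(W_x\|R)\le C_m(t)$ for all $x\in\cX_m$, with equality on the support of $P$. Here $D(\cdot\|\cdot)$ is relative entropy.

\subsection{Proof of (i)}
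By (M1) and the independence of the noise, $C_{n+m}\le C_n+C_m$. So $C=\inf_nC_n/n$. By (M2), we may join $j$ independent words and ignore the intermediate outputs. This gives $C_{jn+(j-1)L}\ge jC_n$. Let $j\to\infty$.

\subsection{Proof of (ii)}
The derivative of the mutual information in $t$ is half the minimum mean square error \cite{GSV}. That error is at most $m$ for a prior on $\cX_m$, which gives the upper bound. For the lower bound, it suffices to show that for large $m$ a prior $P$ achieving $C_m(t)$ has error at least $2cm$ at $t$. Indeed, this bounds the right derivative of $C_m$ from below at every point.

Let $X\sim P$, and let $X'$ be drawn from the posterior given $Y$. Fix a window $I$ of $2L+1$ consecutive positions, away from the ends. By (M1) and (M2), we can change the middle letter of $X$ in $I$ and repair the word inside $I$. This gives an admissible word $X+b$, where $b=b(X)$ is supported on $I$, and $|b|$ lies between two positive constants. The optimality conditions give
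\[
0\ge\E\log\frac{R(Y)}{R(Y+b)}=\frac t2\,\E|b|^2-\E\log\E\big[e^{t\langle X'-X,\,b\rangle}\,\big|\,X,Y\big].
\]
The equality uses $\E\langle N,b\rangle=0$. The exponent is bounded, so the last expectation is at most a constant times $\E|X'_I-X_I|$. Hence $\E|X'_I-X_I|^2$ is bounded below by a positive constant. Sum over disjoint windows, and recall that $\E|X'-X|^2$ is twice the minimum mean square error.

\subsection{Proof of (iii)}
Let $P$ achieve $C_n(t)$, and let $\imath=\log(W_X(Y)/R(Y))$. Given $X$, this is a $2\sqrt{tn}$-Lipschitz function of $N$. Its mean is at most $C_n$, with equality on the support of $P$.

Let $c_1$ be a large constant. By concentration, \eqref{eq:dual} with $z=e^{C_n+c_1\sqrt n}R$ gives $\log M_\mc\le C_n+O(\sqrt n)$. Under the prior $P$, Markov's inequality gives $q\le e^{-\imath}$. So $\E(1-q)^k\ge1-\epsilon$ for $k=\lfloor e^{C_n-c_1\sqrt n}\rfloor$. Now use (i).

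\section{Proof of Lemma \ref{lem:est}}\label{app:est}

Let $m=\lfloor\sqrt n\rfloor$, and let $P$ achieve $C_m(t+\omega)$. At SNR $s$, let $R^s$ be the output density of $P$, and let $\hat x_s$ be its posterior mean. For $x\in\cX_m$, put $d_x(s)=D(W^s_x\|R^s)$. Then $d_x(t+\omega)\le C_m(t+\omega)$. The mismatched estimation formula \cite{Ver}, with a point mass as the true prior, reads
\[
d_x'(s)=\tfrac12\,\E\big|x-\hat x_s(x+N/\sqrt s)\big|^2 .
\]

The squared error is at most $4m$. For $s\in[t,t+\omega]$, Pinsker's inequality bounds the total variation between $W^s_x$ and $W^t_x$ by $O(\omega\sqrt m)$. Let $\hat x=\omega^{-1}\int_t^{t+\omega}\hat x_s\,ds$. By convexity, at SNR $t$,
\begin{equation}\label{eq:block}
\tfrac12\,\E|x-\hat x(Y)|^2\le\frac{C_m(t+\omega)-d_x(t)}{\omega}+O(\omega m^{3/2}).
\end{equation}

Cut $x\in\cX_n$ into blocks of length $m$ and a shorter remainder. Use $\hat x$ on each block and the estimate $0$ on the remainder. Let $d(x)$ be the sum of the values $d_\cdot(t)$ over the blocks, and set
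\[
\cE=\{x:\ d(x)\ge nC(t)-4K\sqrt n\}.
\]
For $x\in\cE$, summing \eqref{eq:block} and using Lemma \ref{lem:cap}(i) gives $\frac12\E|x-\hat x(Y)|^2\le\Gamma+O(Kn^{7/8})$. The squared error is a sum of $O(\sqrt n)$ independent terms, each of size $O(\sqrt n)$. Since $\eta\Gamma\asymp n^{8/9}$, Hoeffding's inequality proves (i).

For (ii), let $R$ be the product of $R^t$ on the blocks and the noise density on the remainder. Put $z=e^{nC(t)-2K\sqrt n}R$. When $x$ is sent, $\log(W_x(Y)/R(Y))$ has mean $d(x)+O(\sqrt n)$ and is $2\sqrt{tn}$-Lipschitz in $N$. So $\Pr\{W_x(Y)>z(Y)\}=\nu$ for every $x\notin\cE$. By \eqref{eq:change},
\[
\Pr\{W_X(Y)\le z(Y),\ q\le e^{-r}\}\le e^{-r}\int z=\nu .
\]
Adding the two estimates proves (ii).

\end{document}
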